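# Subspace Denoising by Attention-Only Transformers: A Sharp Head–Depth Trade-off on Short Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2025) derived an attention-only transformer that denoises tokens lying near $K$ orthogonal $p$-dimensional subspaces, using one head per subspace in every layer. We determine how far the number of heads can be reduced. Consider a network with $H_l$ heads in layer $l$, let $m=\prod_l(1+H_l)$, fix $K$ and the noise level $\delta<1$, and let $p\to\infty$. Suppose that the context length $N$ and the number of stored vectors, such as biases and positional encodings, are $o(p)$. We prove that if $m<K$, the signal-to-noise ratio of the output, measured against the clean tokens, is at most $(1+o(1))\,\delta^{-1}\sqrt{m/(K-m)}$. This holds for all weights, widths and attention rules. When $N\to\infty$, subspace self-attention with normalization and a linear readout attains the bound whenever $m$ is a proper divisor of $K$, and reaches any prescribed ratio once $m\ge K$. In this regime, removing the noise therefore takes exactly $K-1$ heads in one layer, or exactly $\lceil\log_2K\rceil$ heads when depth is free. The restriction on the context is of the right order: if $N/p\to\infty$, a single softmax head removes the noise.

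## 1 Introduction

One way to explain a network architecture is to derive it from an algorithm for an explicit statistical problem. Wang et al. [16] did this for transformers. They modeled token representations as noisy samples from $K$ low-dimensional subspaces and interpreted multi-head subspace self-attention (MSSA) as a denoising step. Stacking these steps gives a network made only of attention and skip connections. Their main theorem states that, for small noise and a thresholded softmax, each layer multiplies the signal-to-noise ratio (SNR) by a fixed factor.

That construction was proposed as a minimal architecture, but it gives every subspace its own head in every layer. The empirical work behind the data model suggests that the subspaces may be numerous, whereas a layer typically has a few dozen heads at most. The theory in [16] does not cover networks with fewer heads than subspaces. Nor does it say whether general multi-head self-attention (MHSA), with untied weights and a wider residual stream, can denoise better than MSSA. Both issues call for a bound that holds for all weights. This leads to our question:

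> *What is the largest SNR that any attention-only transformer can reach with a given number of layers and heads?*

### 1.1 Related Works

**Denoising by attention.** MSSA was introduced by Yu et al. [18]. Its denoising rate was studied in [16], and that analysis also appears in [2, Section 5.3.1]. Smart et al. [14] constructed one-layer denoisers for clean contexts. Gabet et al. [10] computed the infinite-context limit of softmax attention on Gaussian mixtures, extending the Gaussian formula in [3]. For two components with distinct means, they showed that two heads realize the Bayes denoiser and that one head generally does not. These works do not bound the performance of deep networks with arbitrary weights in terms of their head counts.

**Lower bounds on the number of heads.** For a single attention layer, such bounds are known for nearest-neighbor search [1], retrieval [17], and Boolean functions [11, 13]. For their retrieval tasks, the authors of [17] conjecture that the relevant resource in a deep network is the total number of heads. For our task it is instead the product $\prod_l(1+H_l)$. The multi-layer lower bounds of Chen et al. [4] concern decoders and depend on width and precision, while ours depends on neither.

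**Sources of our techniques.** The expansion of an attention-only network into paths is due to Dong et al. [7]; see also the virtual heads of Elhage et al. [8]. Our reweighting lemma adapts the determinant extremization behind Lewis weights [12] and Forster's transform [9]. It plays a role similar to the coherence-reducing reweighting of Cohen et al. [6]. Our construction uses the attention of a token to itself as a gate, as in [16], at the logarithmic temperature scale studied in [5].

### 1.2 Our Contributions

We use the orthogonal, balanced model analyzed in [16]. We call $m=\prod_l(1+H_l)$ the *path count* of a network.

- **A limit for arbitrary weights.** Theorem 1 bounds the SNR, measured against the clean tokens, in terms of $m$. It is non-asymptotic and holds at every noise level $\delta\le1$. Its correction term vanishes when $N$, $K^2$ and the number of stored vectors are $o(p)$.

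- **A matching MSSA network.** Theorem 2 gives each head a union of subspaces and lets each layer resolve one digit of the subspace index. For fixed $K$, $1\ll N\ll p$ and $\delta$ as in that theorem, this network is asymptotically optimal whenever $m$ is a proper divisor of $K$. For every fixed $K$, the noise can be removed in this regime if and only if $m\ge K$.

- **A transition in the context length.** Theorem 3 shows that, for fixed $K$ and $\delta$, one softmax head removes the noise when $N\gg p$. The condition $N\ll p$ therefore cannot be relaxed in order of magnitude.

To our knowledge, these are the first matching bounds for subspace denoising by deep attention networks. They concern what networks can represent, and we make no claims about training.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Matrices carry the Frobenius inner product. For a linear space $\mathcal M$ of matrices, $\mathcal Mz=\{Mz:M\in\mathcal M\}$. Asymptotic notation applied to a vector refers to its norm.

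## 2 Technical Approach and Justification

### 2.1 A Model for Token Representations

Let $K\ge2$, and let $U_1,\dots,U_K\in\mathbb R^{d\times p}$ be orthonormal bases of mutually orthogonal subspaces. All tokens lie in their sum, so we take $d=Kp$. For $\delta\in(0,1]$, put
$$P_k=U_kU_k^T,\qquad \Sigma_k=P_k+\delta^2(I-P_k).$$

**Definition 1** ([16]). Let $C_1,\dots,C_K$ partition $[N]$ into sets of equal size. The tokens $Z=[z_1,\dots,z_N]$ are independent, with $z_i\sim\mathcal N(0,\Sigma_k)$ for $i\in C_k$. The *signal* of such a token is $s_i=P_kz_i$.

### 2.2 A General Class of Attention-Only Transformers

**Definition 2.** An *attention-only network* with head counts $H_1,\dots,H_L$ is a map $f:Z\mapsto\hat Z\in\mathbb R^{d\times N}$ of the form
$$
Z^{(0)}=W^{\rm in}Z+B_0\Gamma_0,\qquad
Z^{(l)}=\sum_{h=0}^{H_l}V_{l,h}Z^{(l-1)}\Lambda_{l,h}+B_l\Gamma_l,\qquad
\hat Z=W^{\rm out}Z^{(L)}. \tag{1}
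$$
The matrices $W^{\rm in},W^{\rm out},V_{l,h},B_l$ are deterministic and have any compatible sizes. The matrices $\Lambda_{l,h},\Gamma_l$ are arbitrary measurable functions of $Z$. The columns of $B_0,\dots,B_L$ are the *stored vectors*, and $q$ denotes their total number.

The class is deliberately broad.

- **Standard layers are included.** The term $h=0$ is the skip connection. For $h\ge1$, $V_{l,h}$ is the product of the output and value matrices of a head, and $\Lambda_{l,h}$ is its attention matrix. Any queries, keys, masks and attention nonlinearities are allowed. All parameters may depend on the subspaces.

- **Normalization and small MLPs are included.** LayerNorm consists of a fixed linear map, a token-dependent scalar and a bias, all of which can be absorbed in (1). Additive positional encodings contribute $N$ stored vectors. A residual MLP with $w$ hidden neurons contributes at most $w+1$.

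### 2.3 Measuring Denoising Performance

Let $\hat Z_k$ collect the output tokens indexed by $C_k$. The metric in [16] is
$$\mathrm{SNR}(\hat Z_k)=\frac{\|P_k\hat Z_k\|_F}{\|(I-P_k)\hat Z_k\|_F}.$$
A general network can make this infinite by discarding each token and returning a fixed vector of the right subspace. To exclude this, we compare the output with the clean signal:
$$
\mathrm{Err}(f)=\frac1{Np}\sum_{i=1}^N\mathbb E\min_{c\in\mathbb R}\|c\hat z_i-s_i\|^2,\qquad
\mathrm{SNR}^\star(f)=\sqrt{\frac1{\mathrm{Err}(f)}-1}. \tag{2}
$$
A lower bound on $\mathrm{Err}$ is also a lower bound on the usual normalized mean squared error.

The iterates in the analysis of [16] have the form $\theta s_i+(z_i-s_i)$. For such outputs, with $\theta>0$, $\delta$ and $K$ fixed, both metrics tend to $\theta/(\delta\sqrt{K-1})$ as $p\to\infty$. The input corresponds to $\theta=1$.

## 3 Main Results

### 3.1 A Limit on Denoising by Attention-Only Transformers

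**Theorem 1.** *Let $Z$ follow Definition 1 with $\delta\in(0,1]$. Let $f$ be any network in Definition 2, with path count $m$ and $q$ stored vectors, and set*
$$\tilde m=m\left(1+\frac{N+q}{p}+\frac{14K}{\sqrt p}\right).$$
*If $\tilde m<K$, then*
$$\mathrm{SNR}^\star(f)\le\frac1\delta\sqrt{\frac{\tilde m}{K-\tilde m}}. \tag{3}$$

Appendix A contains the proof. We discuss two consequences and the main obstacle.

- **Logarithmic depth is necessary.** Suppose that $N+q\le p/2$ and $K\le\sqrt p/28$, so that $\tilde m\le2m$. With $H$ heads per layer, reaching $\mathrm{SNR}^\star\ge1/\delta$ requires $L\ge\log(K/4)/\log(H+1)$. For bounded $H$ and $K\asymp\sqrt p$, this is $\Omega(\log d)$, regardless of width, precision and step size.

- **Small MLPs do not help.** Fix $K$, $\delta$ and $m<K$. By (3), vanishing error requires $N+q\ge(K/m-1-o(1))p$. On short contexts, MLP neurons can therefore replace the missing heads only if there are $\Omega(p)$ of them.

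- **Why counting paths is not enough.** The network applies to each token a matrix from a fixed space of dimension at most $m$, but it chooses that matrix after seeing the token. Suppose the space is spanned by matrices $uv_a^T+\epsilon M_a'$ with $\epsilon$ tiny. The network can cancel the rank-one terms exactly and then amplify the remainder by $1/\epsilon$. Thus one cannot simply replace quadratic forms by their expectations. We construct a reweighting of the output space that loses few dimensions and makes the relevant quadratic forms concentrate for all coefficient choices at once. This is why Theorem 1 needs no bound on the weights.

### 3.2 An Optimal Subspace Self-Attention Network

Let $\kappa=\lceil K/m\rceil$, and suppose first that $m$ divides $K$. Label the subspaces by strings
$$j=(j_1,\dots,j_L,j_{L+1}),\qquad j_l\in\{0,\dots,H_l\}\ \text{ for } l\le L,\qquad j_{L+1}\in[\kappa].$$
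Head $h$ of layer $l$ uses the orthogonal projector $P_{l,h}=\sum_{j:\,j_l=h}P_j$. Starting from $Z^{(0)}=Z$, define
$$
Z^{(l)}=Z^{(l-1)}+\eta_l\sqrt p\sum_{h=1}^{H_l}P_{l,h}\bar Z\,\varphi\big(\beta_l\bar Z^TP_{l,h}\bar Z\big),\qquad \beta_l=(H_l+1)\log N, \tag{4}
$$
where $\bar Z$ is $Z^{(l-1)}$ with its columns scaled to unit norm. This is an MSSA layer preceded by root-mean-square normalization with a scalar gain. The map $\varphi$ acts on columns. It is either the softmax or the thresholded softmax of [16], which replaces each softmax weight $x$ by $\tau\mathbb I\{x>\tau\}$.

If $m$ does not divide $K$, we first append $m\kappa-K$ dummy blocks of dimension $p$ to the residual stream. These are filled with fixed positional encodings and are deleted by the readout. Thus $q\le N$ in all cases.

**Theorem 2.** *Fix $K$, head counts $H_1,\dots,H_L\ge1$, and constants $\delta_0<1$ and $\zeta>0$. Let $p,N\to\infty$ with $0<\delta\le\delta_0$ and $\log(N/\delta)=o(p)$. Let $\varphi$ be the thresholded softmax with fixed $\tau\in(1/2,1)$. If $\delta$ is bounded away from zero, $\varphi$ may instead be the plain softmax. Then there are constants $\eta_l>0$ and a linear readout such that, for large $p$, the network (4) satisfies*
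$$\mathrm{SNR}^\star(f)\ge\frac1{\delta\sqrt{\lceil K/m\rceil-1+\zeta}}.$$
*With probability $1-o(1)$, the same lower bound holds for $\mathrm{SNR}(\hat Z_k)$ for every $k$. The network does not depend on the partition $C_1,\dots,C_K$.*

Appendix B contains the proof. Since $\zeta$ is arbitrary, Theorems 1 and 2 combine as follows.

**Corollary 1.** *In the setting of Theorem 2, suppose also that $N\le\bar q=o(p)$. Let $\mathrm{OPT}$ be the supremum of $\mathrm{SNR}^\star$ over all networks with the given head counts and at most $\bar q$ stored vectors. If $m\ge K$, then $\delta\cdot\mathrm{OPT}\to\infty$. If $m<K$, then*
$$\frac{1-o(1)}{\sqrt{\lceil K/m\rceil-1}}\le\delta\cdot\mathrm{OPT}\le\frac{1+o(1)}{\sqrt{K/m-1}}.$$

The following comments refer to the regime of Corollary 1. This regime includes the noise scale $\delta\asymp\sqrt{\log N/p}$ of [16].

- **The optimal linear rate is $\sqrt{H+1}$.** With $H$ heads per layer and $(H+1)^L\le K/2$, the best gain over the input is $(H+1)^{L/2}$, up to absolute constant factors. The network of [16] has $H=K$, so it leaves this range after one layer.

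- **The required numbers of heads are exact.** An arbitrarily large gain is possible if and only if $\prod_l(1+H_l)\ge K$. One layer needs exactly $K-1$ heads, so one head per subspace is optimal up to a single head. With $H$ heads per layer, the least depth is $\lceil\log_{H+1}K\rceil$. Since $1+H\le2^H$, the least total number of heads over all depths is $\lceil\log_2K\rceil$.

- **Untying the weights gains nothing.** When $m$ is a proper divisor of $K$, the two bounds coincide. MSSA layers of width $d$ with orthonormal bases, followed by a linear readout, are then asymptotically as good as any MHSA network with the same head counts.

### 3.3 Denoising with Long Contexts

When the context is long, the other tokens reveal the subspaces, and the value matrices no longer have to store the projectors.

**Theorem 3.** *Fix $K$ and $\delta\in(0,1)$, and let $p\to\infty$ with $N/p\to\infty$. There is a network consisting of one softmax head, a skip connection and a scalar readout, with no stored vectors, such that $\mathrm{Err}(f)\to0$.*

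Appendix C contains the proof. For fixed $\delta$ and $2\le m<K$, the best error is thus bounded away from zero when $N,q\ll p$ and tends to zero when $N\gg p$.

## 4 Conclusion

For a fixed number of orthogonal subspaces and short contexts, the denoising power of an attention-only transformer is governed by its path count. We obtained the exact threshold $m\ge K$ for removing the noise, and the exact optimal SNR when $m$ is a proper divisor of $K$. The MSSA layer attains both, provided that its heads represent unions of subspaces. We have not determined the optimal constant when $m$ does not divide $K$, or the error in the window $N\asymp p$. Non-orthogonal subspaces also remain open.

## A Proof of Theorem 1

Define
$$\psi(u)=\frac{\delta^2(1-u)}{u+\delta^2(1-u)}\quad(0\le u\le1),\qquad \psi(u)=0\quad(u>1).$$
On $(0,1)$ we have $\psi'(u)=-\delta^2/(\delta^2+(1-\delta^2)u)^2$. Hence $\psi$ is convex and nonincreasing on $[0,\infty)$. Inequality (3) is equivalent to $\mathrm{Err}(f)\ge\psi(\tilde m/K)$.

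### A.1 Preliminary Results

The first lemma is the form of the path decomposition [7] that we need.

**Lemma 1.** *There are deterministic linear spaces $\mathcal M\subset\mathbb R^{d\times d}$ and $F_0\subset\mathbb R^d$, with $\dim\mathcal M\le m$ and $\dim F_0\le mq$, such that every output token lies in $F_0+\sum_{j=1}^N\mathcal Mz_j$.*

*Proof.* Let $\mathcal M$ be spanned by the $m$ products $W^{\rm out}V_{L,h_L}\cdots V_{1,h_1}W^{\rm in}$. Let $F_0$ be spanned by the columns of all products $W^{\rm out}V_{L,h_L}\cdots V_{l+1,h_{l+1}}B_l$ with $0\le l\le L$. Each stored vector contributes at most $m$ of these columns. The claim follows by expanding (1), because right multiplication only forms linear combinations of columns. ∎

Next we bound the error when the matrix in $\mathcal M$ may depend on the cluster but not on the token.

**Lemma 2.** *Let $\dim\mathcal M\le m$, and let $\Omega\in\mathbb R^{d\times d}$ satisfy $\|\Omega\|\le1$ and $\|\Omega\|_F^2\ge d-\Delta$. Then*
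$$\frac1d\sum_{k=1}^K\min_{M\in\mathcal M}\big\|\Omega(P_k-M)\Sigma_k^{1/2}\big\|_F^2\ge\psi\Big(\frac mK+\frac\Delta d\Big).$$

*Proof.* Put $Y_k=\Omega P_k$ and $t_k=\|Y_k\|_F^2$. The matrices $Y_k$ are mutually orthogonal, $t_k\le p$, and $\sum_kt_k\ge d-\Delta$. Let $u_k$ be the squared norm of the projection of $Y_k/\sqrt{t_k}$ onto the space $\Omega\mathcal M$, with $u_k=0$ if $t_k=0$. Applying Bessel's inequality to each member of an orthonormal basis of $\Omega\mathcal M$ gives $\sum_ku_k\le m$.

Fix $k$ with $t_k>0$ and $M\in\mathcal M$, and write $\Omega M=aY_k+R$ with $R\perp Y_k$. Since $Y_kP_k=Y_k$, we also have $RP_k\perp Y_k$. Using $\delta\le1$,
$$
\big\|\Omega(P_k-M)\Sigma_k^{1/2}\big\|_F^2=(1-a)^2t_k+\|RP_k\|_F^2+\delta^2\|R(I-P_k)\|_F^2\ge(1-a)^2t_k+\delta^2\|R\|_F^2 .
$$
By the definition of $u_k$, we have $a^2t_k\le u_k(a^2t_k+\|R\|_F^2)$. If $u_k=0$, then $a=0$ and the right side above is at least $t_k=t_k\psi(0)$. Otherwise it is at least
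$$t_k\min_a\Big[(1-a)^2+\delta^2a^2\frac{1-u_k}{u_k}\Big]=t_k\psi(u_k).$$

Finally, place mass $t_k/d$ at $u_k$ for each $k$, and place the remaining mass, which is at most $\Delta/d$, at $1$. This probability distribution has mean at most $m/K+\Delta/d$. Since $\psi(1)=0$, Jensen's inequality and monotonicity give $\sum_k(t_k/d)\psi(u_k)\ge\psi(m/K+\Delta/d)$. ∎

The next lemma supplies the reweighting. Its bounds do not depend on the given matrices or on $\lambda$.

**Lemma 3.** *Let $X_{k,a}\in\mathbb R^{d\times d}$ for $k\in[K]$ and $0\le a\le m$, and let $r,\lambda>0$. There is a matrix $0\prec W\preceq I$ with $\operatorname{tr}(I-W)\le K(m+1)r$ that has the following property. For $g\sim\mathcal N(0,I_d)$, define symmetric matrices of order $m+1$ by*
$$(\hat G_k)_{ab}=g^TX_{k,a}^TWX_{k,b}\,g,\qquad G_k=\mathbb E\hat G_k,$$
$$\Xi_k=(G_k+\lambda I)^{-1/2}(\hat G_k-G_k)(G_k+\lambda I)^{-1/2}.$$
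*Then $\mathbb E\|\Xi_k\|_F^2\le2(m+1)/r$ for every $k$.*

*Proof.* For positive definite matrices $Q_1,\dots,Q_K$ of order $m+1$, let
$$S_k=\sum_{a,b}(Q_k)_{ab}X_{k,a}X_{k,b}^T\succeq0,\qquad S=\sum_kS_k,$$
and consider
$$\Phi(Q_1,\dots,Q_K)=\log\det(I+S)+\sum_k\big(\lambda\operatorname{tr}Q_k-r\log\det Q_k\big).$$
The first term is nonnegative. The function $x\mapsto\lambda x-r\log x$ is bounded below and diverges at $0$ and at $\infty$. Hence $\Phi$ has compact sublevel sets in the product of the positive definite cones, and it attains its minimum there.

At a minimizer, put $W=(I+S)^{-1}$. Since $(G_k)_{ab}=\operatorname{tr}(X_{k,a}^TWX_{k,b})$, stationarity in $Q_k$ reads
$$G_k+\lambda I=rQ_k^{-1}. \tag{5}$$
It follows that $\operatorname{tr}(WS_k)=\operatorname{tr}(Q_kG_k)\le(m+1)r$. Summing over $k$ and using $I-W=WS$ gives the trace bound.

Now fix $k$ and set $Y_a=W^{1/2}\sum_b(Q_k^{1/2})_{ab}X_{k,b}$. By (5),
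$$r(\Xi_k)_{ab}=g^TY_a^TY_b\,g-\operatorname{tr}(Y_a^TY_b).$$
The matrix $\Theta=\sum_aY_aY_a^T=W^{1/2}S_kW^{1/2}$ satisfies $0\preceq\Theta\preceq I-W\preceq I$ and $\operatorname{tr}\Theta\le(m+1)r$. Since $\operatorname{Var}(g^TAg)\le2\|A\|_F^2$ for every square matrix $A$,
$$r^2\,\mathbb E\|\Xi_k\|_F^2\le2\sum_{a,b}\|Y_a^TY_b\|_F^2=2\operatorname{tr}\Theta^2\le2(m+1)r.\qquad∎$$

**Lemma 4.** *Let $\Xi$ be symmetric with $I+\Xi\succeq0$, and let $e$ be a unit vector. Then for every $y\perp e$,*
$$(e+y)^T(I+\Xi)(e+y)\ge1+e^T\Xi e-6\|\Xi\|_F^2 .$$

*Proof.* Let $x=\|\Xi\|_F$. If $x\ge1/2$, the right side is at most $1+x-6x^2\le0$, while the left side is nonnegative. If $x<1/2$, the left side is at least
$$1+e^T\Xi e-2x\|y\|+\tfrac12\|y\|^2\ge1+e^T\Xi e-2x^2.\qquad∎$$

### A.2 Proof of Theorem 1

**Step 1: Removing the other tokens.** By Lemma 1,
$$\min_c\|c\hat z_i-s_i\|\ge\operatorname{dist}\Big(s_i,\ \mathcal Mz_i+F_0+\sum_{j\ne i}\mathcal Mz_j\Big).$$
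Let $Z'$ be an independent copy of $Z$. Replacing $z_j$ by $z_j'$ for all $j\neq i$ preserves the law of the right side. Adding $\mathcal Mz_i'$ to the space can only decrease the distance. Thus, with $F=F_0+\sum_{j=1}^N\mathcal Mz_j'$ and an independent $g\sim\mathcal N(0,I_d)$, the equal cluster sizes give
$$\mathrm{Err}(f)\ge\frac1d\sum_{k=1}^K\mathbb E\operatorname{dist}^2\big(P_kg,\ \mathcal M\Sigma_k^{1/2}g+F\big). \tag{6}$$
The space $F$ is the same for every $k$, and $\dim F\le m(N+q)$. We condition on $F$ from now on.

**Step 2: Passing to fixed coefficients.** Let $\Pi$ be the orthogonal projector onto $F^\perp$, and let $M_1,\dots,M_m$ span $\mathcal M$. Put $X_{k,0}=\Pi P_k$ and $X_{k,a}=\Pi M_a\Sigma_k^{1/2}$ for $a\in[m]$. For $\lambda\ge0$, define
$$\rho_k(\lambda)=\min_{c\in\mathbb R^{m+1}:\,c_0=1}\Big(\Big\|\sum_{a=0}^mc_aX_{k,a}g\Big\|^2+\lambda\|c\|^2\Big).$$
The squared distance in (6) equals $\rho_k(0)$.

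Take $r=\sqrt{12p}$ and
$$\alpha=\frac{12(m+1)}r=\frac{(m+1)r}{p}\le\frac{7m}{\sqrt p}.$$
The assumption $\tilde m<K$ implies $\alpha<1$. Fix $\lambda>0$ and apply Lemma 3. Since $W\preceq I$,
$$\rho_k(\lambda)\ge\min_{c_0=1}c^T(\hat G_k+\lambda I)c.$$
Substitute $v=(G_k+\lambda I)^{1/2}c$. The quadratic form becomes $v^T(I+\Xi_k)v$, and $I+\Xi_k\succeq0$. The constraint becomes a hyperplane $\{\mu_k(e_k+y):y\perp e_k\}$, where the unit vector $e_k$ does not depend on $g$ and
$$\mu_k^2=\min_{c_0=1}c^T(G_k+\lambda I)c\ge\min_{M\in\mathcal M}\big\|W^{1/2}\Pi(P_k-M)\Sigma_k^{1/2}\big\|_F^2. \tag{7}$$
Lemmas 3 and 4, together with $\mathbb E\Xi_k=0$, yield
$$\mathbb E\rho_k(\lambda)\ge(1-\alpha)\mu_k^2. \tag{8}$$

**Step 3: Summing over the subspaces.** The matrix $\Omega=W^{1/2}\Pi$ satisfies $\|\Omega\|\le1$ and
$$\|\Omega\|_F^2\ge\operatorname{tr}\Pi-\operatorname{tr}(I-W)\ge d-m(N+q)-K(m+1)r.$$
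Let $u=\frac mK\big(1+\frac{N+q}p\big)+\alpha$. By (7), (8) and Lemma 2,
$$\frac1d\sum_k\mathbb E\rho_k(\lambda)\ge(1-\alpha)\psi(u)\ge\psi\big((1-\alpha)u+\alpha\big)\ge\psi(u+\alpha)\ge\psi(\tilde m/K).$$
The second inequality uses convexity and $\psi(1)=0$. The last uses $2\alpha\le14m/\sqrt p$.

This bound depends on neither $\lambda$ nor $F$. As $\lambda\downarrow0$, we have $\rho_k(\lambda)\downarrow\rho_k(0)$, and $\rho_k(1)\le\|g\|^2+1$ is integrable. Dominated convergence and (6) give $\mathrm{Err}(f)\ge\psi(\tilde m/K)$. ∎

## B Proof of Theorem 2

Fix $T\ge1$ with $K/T^2\le\zeta/2$. For the plain softmax, set $\tau=1$ in the formulas below. Constants depend only on the fixed parameters of the theorem.

**Step 1: A good event.** For $i\in C_k$, write $z_i=\Sigma_k^{1/2}g_i$, so that the $g_i$ are independent standard Gaussian vectors. Let $\epsilon=(\log(N/\delta)/p)^{1/4}$, which tends to zero. Let $\mathcal G$ be the event that
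$$\big|\langle P_jg_i,P_jg_{i'}\rangle/p-\mathbb I\{i=i'\}\big|\le\epsilon\qquad\text{for all } i,i',j. \tag{9}$$
By Bernstein's inequality [15, Theorem 2.8.1], each of these bounds fails with probability at most $2e^{-cp\epsilon^2}$ for an absolute constant $c>0$. Since $p\epsilon^2=\epsilon^{-2}\log(N/\delta)$, a union bound gives $\mathbb P(\mathcal G^c)=o(\delta^4)$.

The same estimate shows that deterministic vectors satisfying (9) exist. We use them to extend each $g_i$ to the dummy blocks, if there are any, and take $\delta$ times the extension as the positional encoding. In all cases,
$$z_i^{(0)}=P_kg_i+\delta\sum_{j\ne k}P_jg_i\qquad(i\in C_k),$$
where $j$ runs over all $m\kappa$ blocks. We now work on $\mathcal G$. All error terms are uniform over the tokens and over this event.

**Step 2: The effect of each layer.** We claim that the constants $\eta_l$ can be chosen so that, for $i\in C_k$,
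$$z_i^{(l)}=\sum_jw^{(l)}_{ij}P_jz_i^{(0)}+o(\delta\sqrt p),\qquad w_{ij}^{(l)}=\prod_{t\le l:\ j_t=k_t\ne0}T_{t,i}, \tag{10}$$
where the numbers $T_{t,i}$ satisfy $T^2\le T_{t,i}\le C$ for a constant $C$. The case $l=0$ is immediate.

Assume (10) for $l-1$, and abbreviate $w_{ij}=w_{ij}^{(l-1)}$. Define
$$\nu_i^2=\delta^2\sum_jw_{ij}^2+(1-\delta^2)w_{ik}^2,\qquad \xi_i=\frac{(1-\delta^2)w_{ik}^2}{\nu_i^2}.$$
Then $1\le\nu_i\le C'$ and $\xi_0\le\xi_i\le1$ for constants $C'$ and $\xi_0>0$. By (9),
$$\|z_i^{(l-1)}\|^2=p(\nu_i^2+o(1)),\qquad \bar z_i^TP_{l,h}\bar z_{i'}=o(1)\quad(i\ne i').$$
The weight $w_{ij}$ does not depend on the digit $j_l$. Hence the sum $\sum_jw_{ij}^2$ splits equally among the $H_l+1$ values of that digit, and
$$\bar z_i^TP_{l,h}\bar z_i=\frac{1-\xi_i}{H_l+1}+\xi_i\,\mathbb I\{h=k_l\}+o(1).$$
In column $i$ of head $h$, each off-diagonal score has exponential $N^{o(1)}$, and these exponentials sum to $N^{1+o(1)}$. We distinguish two cases.

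*Case 1: $h=k_l$.* The diagonal score has exponential $N^{1+H_l\xi_i+o(1)}$, so its softmax weight tends to one. The head returns exactly $\tau P_{l,h}\bar z_i$ with thresholding, and $P_{l,h}\bar z_i+o(1)$ without it.

*Case 2: $h\ne k_l$.* The diagonal score has exponential $N^{1-\xi_i+o(1)}$, so every softmax weight $\sigma_a$ is at most $N^{-\xi_0+o(1)}$. With thresholding, the head returns zero. Without it,
$$\Big\|\sum_a\sigma_aP_{l,h}\bar z_a\Big\|^2\le\max_a\sigma_a+\max_{a\ne b}|\bar z_a^TP_{l,h}\bar z_b|=o(1).$$

For the plain softmax, $\delta$ is bounded away from zero, so these $o(1)$ errors are $o(\delta)$. For both choices of $\varphi$, (4) therefore gives
$$z_i^{(l)}=\big(I+(T_{l,i}-1)\,\mathbb I\{k_l\ne0\}\,P_{l,k_l}\big)z_i^{(l-1)}+o(\delta\sqrt p),\qquad T_{l,i}=1+\frac{\tau\eta_l\sqrt p}{\|z_i^{(l-1)}\|}.$$
The choice $\eta_l=2C'T^2/\tau$ ensures $T^2\le T_{l,i}\le1+2\eta_l$ for large $p$. This proves (10).

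**Step 3: The readout.** Let $W^{\rm out}$ delete the dummy blocks and multiply each remaining block $j$ by $T^{-\#\{l\le L:\,j_l\ne0\}}$. Then
$$\hat z_i=\sum_jv_{ij}P_jz_i+o(\delta\sqrt p),\qquad v_{ij}=\prod_{l=1}^LT_{l,i}^{\,\mathbb I\{j_l=k_l\ne0\}}\,T^{-\mathbb I\{j_l\ne0\}}.$$
If $k_l=0$, the $l$-th factor is $1$ for $j_l=k_l$ and $1/T$ otherwise. If $k_l\ne0$, it is at least $T$ for $j_l=k_l$ and at most $1$ otherwise. Consequently $v_{ik}\ge1$. Moreover, $v_{ij}=v_{ik}$ for the at most $\kappa-1$ other blocks that share the first $L$ digits of $k$, and $v_{ij}\le v_{ik}/T$ for all remaining blocks.

Put $b=\kappa-1+\zeta/2$ and $r_i=\hat z_i/v_{ik}-s_i$. By (9),
$$\|s_i\|^2=p(1+o(1)),\qquad\|r_i\|^2\le\delta^2p\,(b+o(1)),\qquad\|P_kr_i\|=o(\delta\sqrt p).$$
Thus $\|(I-P_k)\hat z_i\|^2\le\delta^2(b+o(1))\|P_k\hat z_i\|^2$. Summing over $i\in C_k$ proves the bound on $\mathrm{SNR}(\hat Z_k)$.

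Next, the choice $c=1/\big(v_{ik}(1+\delta^2b)\big)$ gives, on $\mathcal G$,
$$\frac1p\|c\hat z_i-s_i\|^2=\frac{\|r_i-\delta^2b\,s_i\|^2}{p(1+\delta^2b)^2}\le\frac{\delta^2b}{1+\delta^2b}+o(\delta^2).$$
On $\mathcal G^c$ we take $c=0$. By the Cauchy–Schwarz inequality, this event contributes at most $\sqrt{3\,\mathbb P(\mathcal G^c)}=o(\delta^2)$ to $\mathrm{Err}(f)$. Hence $\mathrm{SNR}^\star(f)^2\ge(1-o(1))/(\delta^2b)$, which completes the proof. ∎

## C Proof of Theorem 3

Let $J=\sum_kU_k\operatorname{diag}(1,-1,1,\dots)U_k^T$. This matrix is symmetric, satisfies $J^2=I$, and commutes with every $P_k$. Also $|\operatorname{tr}(J\Sigma_k)|\le K$. We use $J/\sqrt p$ as the query–key matrix. Its alternating signs prevent a token from attending mainly to itself.

Fix $i\in C_k$ and put $y=Jz_i/\sqrt p$. Before the value matrix is applied, the head returns
$$a_i=\frac{N^{-1}\sum_je^{\langle y,z_j\rangle}z_j}{N^{-1}\sum_je^{\langle y,z_j\rangle}}.$$
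The score $\langle y,z_i\rangle$ has mean at most $K/\sqrt p$ in absolute value and variance at most $2K$. The term $j=i$ therefore contributes $O_{\mathbb P}(\sqrt p/N)$ to the numerator and $O_{\mathbb P}(1/N)$ to the denominator.

With probability $1-o(1)$ we have $\|y\|^2\le2K$. Condition on such a $z_i$. For $j\in C_\ell\setminus\{i\}$ and $\omega_\ell=e^{y^T\Sigma_\ell y/2}$, Gaussian integration gives
$$\mathbb Ee^{\langle y,z_j\rangle}=\omega_\ell,\qquad\mathbb Ee^{\langle y,z_j\rangle}z_j=\omega_\ell\Sigma_\ell y,$$
$$\mathbb Ee^{2\langle y,z_j\rangle}=\omega_\ell^4,\qquad\mathbb Ee^{2\langle y,z_j\rangle}\|z_j\|^2=\omega_\ell^4\big(\operatorname{tr}\Sigma_\ell+4\|\Sigma_\ell y\|^2\big).$$
Here $1\le\omega_\ell\le e^K$. The terms $j\neq i$ of the numerator thus have total variance $O(p/N)$, and those of the denominator have variance $O(1/N)$. By Chebyshev's inequality,
$$a_i=\sum_{\ell=1}^K\pi_\ell\Sigma_\ell y+o_{\mathbb P}(1),\qquad\pi_\ell=\frac{\omega_\ell}{\sum_{\ell'}\omega_{\ell'}}\ \propto\ \exp\Big(\frac{(1-\delta^2)\|P_\ell z_i\|^2}{2p}\Big).$$
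The leading term is the infinite-context formula of [10, Proposition 1].

In probability, $\|P_\ell z_i\|^2/p$ tends to $1$ for $\ell=k$ and to $\delta^2$ otherwise. Let $\gamma=e^{(1-\delta^2)^2/2}>1$. Then $\sum_\ell\pi_\ell\Sigma_\ell$ differs from $c_0I+c_1P_k$ by $o_{\mathbb P}(1)$ in spectral norm, where
$$c_0=\delta^2+\frac{1-\delta^2}{\gamma+K-1},\qquad c_1=\frac{(1-\delta^2)(\gamma-1)}{\gamma+K-1}.$$
Both constants are positive and do not depend on $k$. Hence
$$\sqrt p\,Ja_i=c_0z_i+c_1s_i+o_{\mathbb P}(\sqrt p).$$
Take the value matrix $-\sqrt p\,J/c_0$ and the scalar readout $-c_0/c_1$. The skip connection cancels the multiple of $z_i$, and
$$\hat z_i=-\frac{c_0}{c_1}\Big(z_i-\frac{\sqrt p}{c_0}Ja_i\Big)=s_i+o_{\mathbb P}(\sqrt p).$$

The variable $p^{-1}\min_c\|c\hat z_i-s_i\|^2$ thus tends to zero in probability. It is at most $\|s_i\|^2/p$, which is bounded in $L^2$, so its expectation also tends to zero. Its law depends on $i$ only through $k$, and $K$ is fixed. Therefore $\mathrm{Err}(f)\to0$. ∎
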